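\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{Damped cross-interactive residual smoothing:\\ residual gap bounds in terms of the current iterate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-interactive residual smoothing (CIRS) is used to improve the attainable accuracy of Lanczos-type solvers for linear systems with one or several right-hand sides. The known bounds on its residual gap are proportional to the number of iterations and to the largest norm of the past approximations. We show by an example that neither factor can be removed for the existing scheme, and we propose a damped scheme for which both disappear. The new scheme uses working precision and one multiplication by the coefficient matrix per step. For arbitrary search directions, its smoothed and primary residual gaps satisfy bounds of the same order as those for an explicitly computed residual, whereas its local error bounds keep, to first order, the size of those for a recursively updated residual. The analysis assumes rounding to nearest without underflow or overflow, a number of unknowns well below $1/\uu$, and at most $1/\uu$ steps, where $\uu$ is the unit roundoff. The smoothing parameter is restricted to a set of nonnegative numbers that always contains $0$ and $1$; any other value costs a second multiplication. In a black-box model of the multiplication, we prove that some restriction on the parameter is necessary.
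\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns the accuracy that iterative methods can attain for
\begin{align}
AX=B, \label{eq:sys}
\end{align}
where $A\in\mathbb{R}^{n\times n}$ is nonsingular with at most $m$ nonzero entries in each row, and $B\in\mathbb{R}^{n\times s}$ holds $s\ge1$ right-hand sides. Global and block Lanczos-type solvers advance an approximation $X_k$ and a residual $R_k$ by separate recursions. Rounding errors therefore create a residual gap $G_{R_k}:=(B-AX_k)-R_k$, which determines the true residual once $R_k$ is small. The gap is a sum of local errors from all previous steps, so one large iterate can limit the accuracy for the rest of the computation \cite{Greenbaum,SvdV}.

Setting $R_k:=B-AX_k$ in every step gives a gap that depends only on the current iterate. However, it perturbs the residual recursion by an amount of order $\uu\|A\|\|X_k\|$, where $\uu$ is the unit roundoff. This perturbation does not decrease with the residual, and it can destroy convergence \cite{TongYe,vdVYe}. The difficulty is thus to make the gap and the local perturbations small at the same time.

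One approach is to replace the residual in selected steps only and to update the approximation in groups. It was developed by Sleijpen and van der Vorst \cite{SvdV} from an idea of Neumaier. Van der Vorst and Ye \cite{vdVYe} obtained a final gap of order $\uu\|A\|\|A^{-1}B\|$ in this way, under a condition on the iterations that follow the last replacement. In their strategy, a replacement costs an extra multiplication by $A$, and its perturbation relative to the residual is governed by a threshold, typically $\sqrt{\uu}$. For extensions to other recursions, see \cite{CarsonDemmel,Cools}.

Another approach is residual smoothing, which generates approximations $Y_k$ whose residuals $S_k$ have nonincreasing norms. Classical smoothing does not improve the attainable accuracy \cite{GR}. Aihara, Komeyama, and Ishiwata \cite{AKI} overcame this by feeding the smoothed quantities of the Zhou--Walker scheme \cite{ZW} back into the primary method. Aihara, Imakura, and Morikuni \cite{AIM} extended this \emph{cross-interactive residual smoothing (CIRS)} to \eqref{eq:sys}. For $G_{S_k}:=(B-AY_k)-S_k$, their main result \cite[Theorem~4.2]{AIM} is the first-order bound
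\begin{align}
\|G_{S_k}\|\le k(5+2m)\uu\|A\|\max_{0<j\le k}\|Y_j\|+5(k+1)\uu\max_{0\le j\le k}\|S_j\|. \label{eq:old}
\end{align}
The primary gap obeys the same bound with $(2+m)\uu\|A\|\|X_k\|+2\uu\|R_k\|$ added \cite[Theorem~4.3]{AIM}. The same authors later analyzed a block version with an $s\times s$ smoothing parameter and inexact orthonormalization \cite[Theorem~4.1]{AIM2}. That bound also involves the maxima over all past steps. Monotonicity of $\|S_j\|$ controls the second maximum in \eqref{eq:old}, but the first can still exceed the norm of the solution by a factor comparable to the condition number of $A$.

We remove both the factor $k$ and the maxima. We modify the matrix that CIRS multiplies by $A$ so that each multiplication also cancels a fraction of the existing gap. For the resulting \emph{damped CIRS}, with arbitrary search directions and $k\le1/\uu$, we prove under the floating point model of section~\ref{sec2} that
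\begin{align}
\begin{split}
\|G_{S_k}\|&\le 9(m+10)\uu\|A\|\|Y_k\|+3\uu\|S_k\|,\\
\|G_{R_k}\|&\le 9(m+10)\uu\|A\|\|X_k\|+4\uu\|R_k\|.
\end{split}\label{eq:new}
\end{align}
No higher-order terms are omitted, and nothing is assumed about conditioning or convergence. The local error bounds remain of the same order as in CIRS, apart from a term of order $\uu^2$. The scheme needs one multiplication by $A$ per step, provided that the smoothing parameter lies in an admissible subset of $[0,\infty)$ that contains $0$ and $1$. Other parameters, including matrices, can be used at the cost of a second multiplication.

Two ingredients are borrowed. The algebraic identity behind the damping is the implicit gradient transport of Arnold et al.\ \cite{IGT}, which was introduced for variance reduction in stochastic optimization. The updates are accumulated by compensated summation \cite[section~4.3]{Higham}. Our contribution is a choice of the damping parameter that makes \eqref{eq:new} hold, together with its analysis and two lower bounds.

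Section~\ref{sec2} shows that \eqref{eq:old} is sharp for CIRS. Section~\ref{sec3} introduces the damped scheme, and section~\ref{sec4} contains its rounding error analysis. Section~\ref{sec5} treats unrestricted smoothing parameters, section~\ref{sec6} gives applications, and section~\ref{sec7} concludes.

In what follows, $\langle X,Y\rangle_F:=\mathrm{tr}(X^\top Y)$, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $e_i$ is the $i$th unit vector. As in \cite{AIM}, the initial guess is $X_0=O$. With $|A|$ denoting the entrywise absolute value, we write
\[
a:=\|\,|A|\,\|_2\le\|A\|,\qquad \eps:=(m+10)\uu .
\]

\section{Accumulation of rounding errors in CIRS}\label{sec2}

Let $\F$ be a set of binary floating point numbers that contains the entries of $A$ and $B$. Throughout the analysis, rounding is to nearest, no underflow or overflow occurs, and
\begin{align}
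(ns+10)\uu\le10^{-3}. \label{eq:small}
\end{align}
In particular, $\eps\le10^{-3}$ and $\uu\le10^{-4}$. If $Z$ is the exact sum or difference of two floating point matrices, or the exact product of such a matrix and a scalar in $\F$, then
\begin{align}
\|\fl(Z)-Z\|\le\uu\min\{\|Z\|,\|\fl(Z)\|\}; \label{eq:M1}
\end{align}
see \cite[Theorems~2.2 and 2.3]{Higham}. An inner product of length $p$ satisfies $|\fl(x^\top y)-x^\top y|\le p\uu|x|^\top|y|$ for any order of summation \cite{JR}. Hence, for $W\in\F^{n\times s}$,
\begin{align}
\|AW\|\le a\|W\|,\qquad \|\fl(AW)-AW\|\le m\uu a\|W\|, \label{eq:M2}
\end{align}
and the first inequality holds for all real $W$. We also use the algorithm TwoSum \cite[section~4.2.2]{Knuth}. Given $P,Q\in\F^{n\times s}$, it uses six additions or subtractions per entry and returns $Z=\fl(P+Q)$ and $Z^\ell\in\F^{n\times s}$ such that $Z+Z^\ell=P+Q$ exactly.

In CIRS, the primary method supplies a direction $P_k$, which represents $X_{k+1}-X_k$. Starting from $Y_0=V_0=O$, $S_0=B$, and $\eta_0=0$, one computes
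\begin{align}
&V_{k+1}=(1-\eta_k)V_k+P_k, \label{eq:V}\\
&U_{k+1}=AV_{k+1},\qquad \eta_{k+1}=\langle S_k,U_{k+1}\rangle_F/\langle U_{k+1},U_{k+1}\rangle_F, \label{eq:U}\\
&Y_{k+1}=Y_k+\eta_{k+1}V_{k+1},\qquad S_{k+1}=S_k-\eta_{k+1}U_{k+1}. \label{eq:YS}
\end{align}
The matrices $X_{k+1}=Y_{k+1}+(1-\eta_{k+1})V_{k+1}$ and $R_{k+1}=S_{k+1}-(1-\eta_{k+1})U_{k+1}$ are passed back to the primary method. The bound \eqref{eq:old} holds for arbitrary directions. In this generality, its first term is attained up to a constant.

\begin{proposition}\label{prop:sharp}
Let $N\ge1$ be a power of $4$ with $k:=2N\le1/\uu$, and let $M\ge\sqrt N$ be a power of $2$. Suppose that the sums in a matrix--vector product are evaluated from left to right. Then there are a system with $n=N+3$, $s=1$, $m=3$, $\|B\|=1$ and directions $P_0,\dots,P_{k-1}$ for which CIRS computes $S_k=0$ and
\[
\|G_{S_k}\|=\frac{k\uu M}{4}\ge\frac{k\uu}{24}\|A\|\max_{j\le k}\|Y_j\|,\qquad \|Y_k\|\le2\sqrt N+\frac{k\uu M}{4}.
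\]
\end{proposition}
\begin{proof}
Put $\sigma:=1/(2\sqrt N)$, $h:=\uu M/4$, $B:=2\sigma(e_1+\dots+e_N)$, and
\[
A:=\begin{bmatrix}\sigma I_N&O\\O&A_1\end{bmatrix},\qquad
A_1:=\begin{bmatrix}1&1&-1\\0&1&-1\\0&0&\sigma/M\end{bmatrix}.
\]
For $i=1,\dots,N$, let $P_{2i-2}:=p_i^+$ and $P_{2i-1}:=p_i^-$, where
\[
p_i^\pm:=e_i+he_{N+1}\pm M(e_{N+2}+e_{N+3}).
\]
Because $\fl(h\pm M)=\pm M$, we have $\fl(Ap_i^\pm)=\sigma(e_i\pm e_n)$. By induction, both inner products in \eqref{eq:U} equal $2\sigma^2$ in every step, so that $\eta_j=1$, $V_j=P_{j-1}$, and
\[
S_{2i-1}=\sigma(e_i-e_n)+2\sigma\sum_{l=i+1}^Ne_l,\qquad S_{2i}=2\sigma\sum_{l=i+1}^Ne_l .
\]
The updates \eqref{eq:YS} are exact, since $jh\in\F$ for $j\le1/\uu$. Thus $S_k=0$, $Y_k=2(e_1+\dots+e_N)+khe_{N+1}$, and $G_{S_k}=-khe_{N+1}$. Finally, $\|A\|^2\le5.5$ and $\|Y_j\|^2\le4N+(kh)^2+2M^2\le6.1M^2$, so $\|A\|\|Y_j\|\le6M$.
\end{proof}

For $N=1$ and $M\le1/\uu$, this is a $4\times4$ system with condition number of order $M$. CIRS terminates on it with $S_2=0$ and a backward error $\|B-AY_2\|/(\|A\|\|Y_2\|)\ge\uu M/15$. The directions are constructed for this purpose and are not claimed to come from a Lanczos process. All rounding errors in the example occur in the multiplications by $A$, so more accurate vector updates alone would not remove the gap.

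\section{Damped residual smoothing for global and block methods}\label{sec3}

We first describe the mechanism and then give the complete scheme.

\subsection{Damping of the residual gap}

Suppose that $T$ approximates $AY$ with error $D:=T-AY$, and let $S:=B-T$. Then $D$ is the residual gap of $(Y,S)$. For a scalar $\theta$, we replace the product $U=AV$ in \eqref{eq:U} by
\begin{align}
U:=A(V+\theta Y)-\theta T=AV-\theta D. \label{eq:damp}
\end{align}
If $D=O$, nothing changes. In general, the updates $Y_+=Y+\eta V$ and $T_+=T+\eta U$ give
\[
T_+-AY_+=(1-\eta\theta)D.
\]
For $\eta=1$ and $\theta\ne0$, the new residual is $(1-\theta)S+\theta[B-A(Y+V/\theta)]$, which is the form used in \cite{IGT}.

We take $\theta$ proportional to $\|V\|/\|Y\|$. Then $V+\theta Y$ has norm $O(\|V\|)$, so the new rounding errors are of the same order as in CIRS. On the other hand, the fraction $\eta\theta$ of the gap that is removed is proportional to the relative change in $Y$. With suitable constants, this removal compensates both for the new errors and for any decrease in $\|Y\|$.

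\subsection{Damped cross-interactive smoothing scheme}

A plain addition $Y+\eta V$ commits an error of order $\uu\|Y\|$, which the damping does not cover when $\eta V$ is small. We therefore store $Y$ and $T$ together with low-order parts $Y^\ell$ and $T^\ell$. The \emph{state} is $(Y,Y^\ell,T,T^\ell,S)$, and its initial value is $(O,O,O,O,B)$. Algorithm~\ref{alg} advances the state, with all operations in working precision.

\begin{algorithm}[t]
\caption{One damped smoothing step}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A state $(Y,Y^\ell,T,T^\ell,S)$ and a matrix $V$.
\STATE If $Y=O$ or $V=O$, set $\rho=\gamma=0$. Otherwise, $\rho=\|V\|/\|Y\|$ and $\gamma=\langle V,Y\rangle_F/(\|V\|\|Y\|)$.
\STATE If $\gamma\ge-1/2$, set $\theta=\frac34\rho$ and $\mathcal I=[0,\infty)$ (type I).
\STATE If $\gamma<-1/2$, set $\theta=\frac54\rho$, and take $\mathcal I=[0,1/\theta]$ if $\theta\le1$ (type II) or $\mathcal I=\{0,1\}$ if $\theta>1$ (type III).
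\STATE $X=Y+V$
\IF{the step is of type I or II}
\STATE $W=V+\theta Y,\quad U=AW-\theta T,\quad R=S-U$
\STATE Select $\eta\in\mathcal I\cap\F$.
\STATE $(Y_+,Y_+^\ell)=\mathrm{TwoSum}(Y,\,Y^\ell+\eta V),\quad (T_+,T_+^\ell)=\mathrm{TwoSum}(T,\,T^\ell+\eta U)$
\ELSE
\STATE $H=AX,\quad R=B-H$
\STATE Select $\eta\in\{0,1\}$.
\STATE Set $(Y_+,Y_+^\ell,T_+,T_+^\ell)$ to $(Y,Y^\ell,T,T^\ell)$ if $\eta=0$ and to $(X,O,H,O)$ if $\eta=1$.
\ENDIF
\STATE $S_+=(B-T_+)-T_+^\ell$
\RETURN the state $(Y_+,Y_+^\ell,T_+,T_+^\ell,S_+)$ and $X$, $R$, $\eta$.
\end{algorithmic}
\end{algorithm}

\emph{Damped CIRS} forms $V_{k+1}$ by \eqref{eq:V} and calls Algorithm~\ref{alg} with $V=V_{k+1}$. The call yields $Y_{k+1}$, $S_{k+1}$, and $\eta_{k+1}$, as well as the pair $(X_{k+1},R_{k+1})$ for the primary method. We call the elements of $\mathcal I$ \emph{admissible}. The natural selection is the admissible $\eta$ that minimizes $\|S-\eta(S-R)\|$. In steps of types I and II, it is obtained by clipping the quotient in \eqref{eq:U} to $\mathcal I$. Clipping of the smoothing parameter is a classical safeguard; see \cite{GR,ZW}.

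\begin{proposition}\label{prop:exact}
In exact arithmetic, damped CIRS satisfies $X_{k+1}=X_k+P_k$, $R_k=B-AX_k$, and $S_k=B-AY_k$. With the natural selection, $\|S_{k+1}\|\le\min\{\|S_k\|,\|R_{k+1}\|\}$, and the smoothed sequences coincide with those of CIRS as long as the parameters \eqref{eq:U} are admissible.
\end{proposition}
\begin{proof}
By induction and \eqref{eq:damp}, $Y^\ell=T^\ell=O$ and $T=AY$. Every step thus gives $X=Y+V$, $R=S-AV$, $Y_+=Y+\eta V$, and $S_+=S-\eta AV$. Hence $X_k=Y_k+(1-\eta_k)V_k$, and \eqref{eq:V} yields $X_{k+1}=X_k+P_k$. The inequality holds because $0,1\in\mathcal I$. The last claim holds because \eqref{eq:U} is the unconstrained minimizer.
\end{proof}

A step of type III requires $\rho>4/5$. In exact arithmetic, it cannot occur when $Y$ and $X$ both have relative errors of at most $1/4$. Compared with CIRS, the scheme needs three more inner products, $O(ns)$ other operations, and three more $n\times s$ matrices in the state. It needs no estimate of $\|A\|$.

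\section{Advantage of damping}\label{sec4}

From now on, all symbols denote computed quantities. We consider any sequence of calls of Algorithm~\ref{alg} that starts from the initial state, with arbitrary inputs $V_1,V_2,\ldots\in\F^{n\times s}$ and arbitrary admissible parameters. The index $k$ refers to the output of the $k$th call. For a single call, we define the exact quantities
\[
\bar Y:=Y+Y^\ell,\quad \bar T:=T+T^\ell,\quad D:=\bar T-A\bar Y,\quad y:=\|\bar Y\|,\quad v:=\|V\|,
\]
and use the subscript $+$ for the new state. Since $Y=\fl(\bar Y)$, we have $\|Y^\ell\|\le\uu\min\{y,\|Y\|\}$, and likewise for $T$.

We first account for the errors in lines 1--3. Let $yv\ne0$. By the inner product bound of section~\ref{sec2}, $\|V\|$ and $\|Y\|$ are computed with relative errors of at most $0.51(ns+2)\uu$, and $\langle V,Y\rangle_F$ with an error of at most $ns\uu\|V\|\|Y\|$. Set $t:=\theta y/v$ and $\bar\gamma:=\langle V,\bar Y\rangle_F/(vy)$. Then \eqref{eq:small} and $\|\bar Y-Y\|\le\uu\|Y\|$ give
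\begin{align}
|\gamma-\bar\gamma|\le0.01,\qquad t\in[0.74,0.76]\ \text{(type I)},\qquad t\in[1.24,1.26]\ \text{(types II and III)}. \label{eq:t}
\end{align}
The next lemma is the reason for the choice of $\theta$ and $\mathcal I$.

\begin{lemma}\label{lem:geo}
In a step of type I or II, $\theta y\le1.26v$ and $\|V+\theta\bar Y\|\le1.76v$. For every $\eta\in\mathcal I$, the norm $z:=\|\bar Y+\eta V\|$ satisfies
\begin{align}
|1-\eta\theta|\,y+\tfrac15\eta v\le z. \label{eq:geo}
\end{align}
In particular, $\eta v\le5z$ and $y\le6z$.
\end{lemma}
\begin{proof}
If $yv=0$, then $\theta=0$ and the claims are immediate. Otherwise $\theta y=tv\le1.26v$. For type I, $\|V+\theta\bar Y\|\le(1+t)v\le1.76v$. For type II, $\bar\gamma<0$, so $\|V+\theta\bar Y\|\le\sqrt{1+t^2}\,v\le1.76v$.

Let $L$ be the left-hand side of \eqref{eq:geo}. By \eqref{eq:t}, the three possible cases give
\begin{align*}
&\text{type I, }\eta\theta\le1: && L=y-(t-0.2)\eta v\le y-0.54\eta v\le y+\bar\gamma\eta v=\langle\bar Y+\eta V,\bar Y\rangle_F/y\le z,\\
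&\text{type I, }\eta\theta>1: && L=(t+0.2)\eta v-y\le\eta v-y\le z,\\
&\text{type II}: && L=y-(t-0.2)\eta v\le y-\eta v\le z.
\end{align*}
The last claim follows from \eqref{eq:geo} and $y\le z+\eta v$.
\end{proof}

We next evaluate the local errors.

\begin{lemma}\label{lem:loc}
Every state satisfies
\begin{align}
S=B-\bar T+E_S,\qquad \|E_S\|\le2.01\uu\|S\|+\uu^2\|\bar T\|. \label{eq:ES}
\end{align}
If $\|D\|\le0.01ay$, then $\|\bar T\|\le1.01ay$, and a step of type I or II satisfies
\begin{align}
&U=AV-\theta D+E_U,\qquad \|E_U\|\le(1.8m+8)\uu av,\qquad \|U\|\le1.02av, \label{eq:EU}\\
&\bar Y_+=\bar Y+\eta V+E_Y,\qquad \bar T_+=\bar T+\eta U+E_T, \label{eq:upd}\\
&\max\{a\|E_Y\|,\|E_T\|\}\le2.05\uu a\eta v+1.01\uu^2ay. \label{eq:EY}
\end{align}
\end{lemma}
\begin{proof}
Let $Q:=\fl(B-T)$, so that $S=\fl(Q-T^\ell)$. By \eqref{eq:M1}, $\|E_S\|\le\uu\|Q\|+\uu\|S\|$ and $\|Q\|\le(1+\uu)\|S\|+\uu\|\bar T\|$. This proves \eqref{eq:ES}. The bound on $\bar T$ follows from $\bar T=A\bar Y+D$.

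By \eqref{eq:M1} and Lemma~\ref{lem:geo},
\begin{align*}
\|\fl(\theta Y)-\theta\bar Y\|&\le(2+\uu)\uu\theta y\le2.53\uu v,\\
\|\fl(\theta T)-\theta\bar T\|&\le(2+\uu)\uu\theta\|\bar T\|\le2.6\uu av.
\end{align*}
Thus $\|V+\fl(\theta Y)\|\le1.77v$, $\|W-(V+\theta\bar Y)\|\le4.3\uu v$, and $\|W\|\le1.8v$. With \eqref{eq:M2}, we obtain
\[
\fl(AW)-\fl(\theta T)=AV-\theta D+E,\qquad \|E\|\le(1.8m+6.9)\uu av.
\]
The left-hand side has norm at most $(1+0.0126+1.8\eps)av\le1.015av$. Rounding it gives \eqref{eq:EU}.

Because TwoSum is exact, $\bar Y_+=Y+\fl(Y^\ell+\fl(\eta V))$. Therefore
\[
\|E_Y\|\le\uu\eta v+\uu[\uu y+(1+\uu)\eta v]=(2+\uu)\uu\eta v+\uu^2y.
\]
In the same way, $\|E_T\|\le(2+\uu)\uu\eta\|U\|+\uu^2\|\bar T\|$, and \eqref{eq:EY} follows.
\end{proof}

The two lemmas yield an inequality that each step preserves, up to a term of second order.

\begin{lemma}\label{lem:inv}
For $0\le k\le1/\uu$, we have $\|D_k\|\le K_k\uu a\|\bar Y_k\|$, where $K_k:=9m+62+13k\uu$.
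\end{lemma}
\begin{proof}
For every such $k$, the number $K:=K_k$ satisfies
\begin{align}
K\le9m+75,\qquad K\uu\le0.01,\qquad K/5\ge1.8m+12.4. \label{eq:K}
\end{align}
We have $D_0=O$. Assume that $\|D\|\le K\uu ay$ before a step. A step of type III either keeps the state or gives $\|D_+\|\le m\uu ay_+$ by \eqref{eq:M2}. For types I and II, Lemma~\ref{lem:loc} applies and gives
\[
D_+=(1-\eta\theta)D+\eta E_U+E_T-AE_Y.
\]
By \eqref{eq:geo} and $z\le y_++\|E_Y\|$,
\[
|1-\eta\theta|\|D\|\le K\uu a\left(y_+-\tfrac15\eta v\right)+0.01a\|E_Y\|.
\]
Inserting \eqref{eq:EU} and \eqref{eq:EY}, we find
\[
\|D_+\|\le K\uu ay_++\left(1.8m+8+2.01\cdot2.05-\frac K5\right)\uu a\eta v+2.04\uu^2ay.
\]
The expression in parentheses is negative by \eqref{eq:K}. Moreover, $\eta v\le5z$ and $y\le6z$ imply $\|E_Y\|\le11\uu z$. Hence $y_+\ge(1-11\uu)z$ and $y\le6.01y_+$. Consequently, $\|D_+\|\le(K+13\uu)\uu ay_+$.
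\end{proof}

We can now prove the main result, which implies \eqref{eq:new} because $a\le\|A\|$.

\begin{theorem}\label{thm:gap}
Assume the floating point model of section~\ref{sec2}, including \eqref{eq:small}. Let $Y_k$, $S_k$, $X_k$, and $R_k$ be generated by $k$ calls of Algorithm~\ref{alg} from the initial state, with arbitrary inputs and admissible parameters, where $1\le k\le1/\uu$. Then
\begin{align}
\|G_{S_k}\|&\le9\eps a\|Y_k\|+3\uu\|S_k\|, \label{eq:gapS}\\
\|G_{R_k}\|&\le9\eps a\|X_k\|+4\uu\|R_k\|. \label{eq:gapR}
\end{align}
\end{theorem}
\begin{proof}
Put $K:=9m+75$. This number satisfies \eqref{eq:K}, and by Lemma~\ref{lem:inv} all states involved satisfy $\|D\|\le K\uu ay$. For any of them, $G_S=D+AY^\ell-E_S$. By \eqref{eq:ES} and $y\le(1+\uu)\|Y\|$,
\[
\|G_S\|\le(K+1+1.01\uu)\uu ay+2.01\uu\|S\|\le(K+2)\uu a\|Y\|+3\uu\|S\|,
\]
which proves \eqref{eq:gapS}.

Now consider the $k$th call. If it is of type III, then
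\begin{align}
\|G_R\|\le m\uu a\|X\|+\uu\|R\|, \label{eq:expl}
\end{align}
and \eqref{eq:gapR} holds. Otherwise, we apply Lemma~\ref{lem:geo} with the admissible value $1$, whichever parameter was selected, so that $z=\|\bar Y+V\|$. Write
\[
X=\bar Y+V+E_X,\qquad R=S-U+E_R.
\]
Then $\|E_R\|\le\uu\|R\|$ and $\|E_X\|\le\uu y+\uu\|X\|\le6\uu z+\uu\|X\|$. It follows that $z\le(1+8\uu)\|X\|$ and $\|E_X\|\le7.01\uu\|X\|$. Since $\|S\|\le(1+\uu)\|R\|+1.02av$, \eqref{eq:ES} gives
\[
\|E_S\|\le2.02\uu\|R\|+2.06\uu av+6.06\uu^2az.
\]
From \eqref{eq:ES} and \eqref{eq:EU}, we have $G_R=(1-\theta)D+E_U-AE_X-E_S-E_R$. Therefore
\begin{align*}
\|G_R\|&\le K\uu a\left(z-\tfrac15v\right)+(1.8m+10.06)\uu av+6.06\uu^2az+7.01\uu a\|X\|+3.02\uu\|R\|\\
&\le(K+8)\uu a\|X\|+4\uu\|R\|,
\end{align*}
where the terms in $v$ have a nonpositive sum by \eqref{eq:K}. As $(K+8)\uu\le9\eps$, this proves \eqref{eq:gapR}.
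\end{proof}

Bounds of this form also hold for explicitly computed residuals. The following theorem shows that the damped scheme achieves them without the large perturbations of the recursion that explicit residuals cause.

\begin{theorem}\label{thm:local}
Under the assumptions of Theorem~\ref{thm:gap}, we have
\[
R_k=S_{k-1}-AV_k+F_{R_k},\qquad S_k=S_{k-1}-\eta_kAV_k+F_{S_k},
\]
where
\begin{align}
\|F_{R_k}\|&\le14\eps a\|V_k\|+5\uu\|S_{k-1}\|, \label{eq:FR}\\
\|F_{S_k}\|&\le14\eps a\|\eta_kV_k\|+5\uu\|S_{k-1}\|+4\uu^2a\|Y_{k-1}\|. \label{eq:FS}
\end{align}
\end{theorem}
\begin{proof}
Suppose first that the $k$th call is of type I or II. Lemmas~\ref{lem:geo}--\ref{lem:inv} give
\[
\|U-AV\|\le[1.26(9m+75)+1.8m+8]\uu av=(13.14m+102.5)\uu av.
\]
As $F_R=AV-U+E_R$ with $\|E_R\|\le\uu(\|S\|+1.02av)$, we obtain \eqref{eq:FR}. By \eqref{eq:ES} and \eqref{eq:upd},
\[
F_S=E_{S_+}-E_S-\eta(U-AV)-E_T.
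\]
We bound $E_{S_+}$ by \eqref{eq:ES}, using $\|S_+\|\le\|S\|+a\eta v+\|F_S\|$ and $\|\bar T_+\|\le1.02ay+1.03a\eta v$. This yields
\[
(1-2.01\uu)\|F_S\|\le(13.14m+107)\uu a\eta v+4.02\uu\|S\|+3.04\uu^2ay,
\]
and \eqref{eq:FS} follows.

In a step of type III, $\theta>1$ and \eqref{eq:t} imply $y\le1.26v$. Hence $\|Y\|\le1.27v$ and $\|X\|\le2.28v$. We have $F_R=G_S-G_R-A(X-Y-V)$, where $G_S$ is the gap before the step and satisfies \eqref{eq:gapS}. Using also \eqref{eq:expl}, $\|X-Y-V\|\le\uu\|X\|$, and $\|R\|\le\|S\|+av+\|F_R\|$, we get
\[
(1-\uu)\|F_R\|\le[11.43\eps+2.28(m+1)\uu+\uu]av+4\uu\|S\|\le13.71\eps av+4\uu\|S\|.
\]
This gives \eqref{eq:FR}. Finally, $F_S=O$ if $\eta=0$, and $F_S=F_R$ if $\eta=1$.
\end{proof}

For comparison, the residual update \eqref{eq:YS} of CIRS has the first-order local error bound $(m+2)\uu a\|\eta_kV_k\|+\uu\|S_{k-1}\|$. Apart from its second-order term, \eqref{eq:FS} exceeds this by at most an absolute factor. If $\eta_k=1$ for all $k$, then $V_k=P_{k-1}$, and both theorems apply to the ordinary recursion without smoothing.

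The order $\uu a\|Y_k\|$ in \eqref{eq:gapS} cannot be lowered for any scheme whose updated residuals become negligible. For example, if $A=3$ and $B=1$, then $|B-AY|\ge\uu/2$ for every $Y\in\F$. Indeed, the numbers of $\F$ in $[1/4,1/2]$ are multiples of $\uu/2$, and none equals $1/3$.

\section{Unrestricted smoothing parameters}\label{sec5}

Suppose that we wish to use a parameter $\eta$ that is not admissible, such as a negative number or the $s\times s$ matrix of \cite{AIM2}. In the latter case, \eqref{eq:V} becomes $V_{k+1}=V_k(I_s-\eta_k)+P_k$. We finish the current call with parameter $0$ and keep its output $(X,R)$. We then make a second call with input $\fl(V\eta)$ and parameter $1$, and keep its state. In exact arithmetic, this gives $Y_+=Y+V\eta$ and thus reproduces CIRS or its block version. Since Theorem~\ref{thm:gap} allows arbitrary inputs, we obtain the following.

\begin{corollary}\label{cor:two}
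With a second multiplication by $A$ in those steps in which the parameter is not admissible, \eqref{eq:gapS} and \eqref{eq:gapR} hold for arbitrary scalar or matrix smoothing parameters and $k\le1/(2\uu)$. No orthonormalization of the directions is required.
\end{corollary}

We next ask whether one multiplication could serve both signs of the parameter. Let $s=1$. By a \emph{one-product scheme} we mean a deterministic procedure that knows $B$ and acts as follows in step $j$. It receives $V_j$, chooses $W_j\in\mathrm{span}\{V_1,\dots,V_j\}$, and obtains an answer $H_j$ with $\|H_j-AW_j\|\le\uu a\|W_j\|$. It is then given $\eta_j$ and outputs a residual $S_j$ for $Y_j:=\sum_{i\le j}\eta_iV_i$. It has no other access to $A$, and all its other operations may be exact.

\begin{proposition}\label{prop:lower}
Let $2\uu k^{3/2}\le1$ and $n=k+1$. For every one-product scheme, there are a nonsingular $A$, a vector $B$, inputs $V_j$, valid answers $H_j$, and parameters $\eta_j\in\{-1,1\}$ such that, for some $j\le k$,
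\[
\|G_{S_j}\|\ge\tfrac13\sqrt k\,\uu\,(a\|Y_j\|+\|B\|).
\]
\end{proposition}
\begin{proof}
Take $V_j:=e_j$ and $B:=e_1+\dots+e_k$. We choose $\eta_j$ after seeing $W_j$, and we answer $H_j:=A_0W_j$, where $A_0:=\mathrm{diag}(\eta_1,\dots,\eta_k,1)$. This answer involves only $\eta_1,\dots,\eta_j$. The matrix $A$ will be one of $A_\pm:=A_0\pm e_nf^\top$, where $f\in\mathrm{span}\{e_1,\dots,e_k\}$ and $\|f\|\le1$. Both are nonsingular and have $1\le a\le2$, so $a\|Y_j\|+\|B\|\le3\sqrt k$.

It suffices to find $f$ and $j$ with
\begin{align}
|f^\top W_i|\le\uu\|W_i\|\quad(i\le j),\qquad |f^\top Y_j|\ge k\uu. \label{eq:f}
\end{align}
Indeed, the first $j$ answers are then valid for both matrices. The two true residuals at $Y_j$ are at distance at least $2k\uu$, so one of them is at distance at least $k\uu$ from $S_j$.

If the $j$th entry of some $W_j$ vanishes, we set the remaining parameters to $1$, and $f=e_j$ satisfies \eqref{eq:f}. Otherwise $W_1,\dots,W_j$ is a basis of $\mathrm{span}\{e_1,\dots,e_j\}$ in each step, and we define the norm $\nu(\sum_ic_iW_i):=\sum_i|c_i|\|W_i\|$. Write $e_j=cW_j+Z$ with $Z\in\mathrm{span}\{W_1,\dots,W_{j-1}\}$. Comparing the $j$th entries gives $|c|\|W_j\|\ge1$. Hence
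\[
\nu(Y_{j-1}+e_j)+\nu(Y_{j-1}-e_j)\ge\nu(Y_{j-1}+Z)+\nu(Y_{j-1}-Z)+2\ge2\nu(Y_{j-1})+2.
\]
We choose $\eta_j$ so that $\nu(Y_j)\ge\nu(Y_{j-1})+1$. Then $Y_k=\sum_ic_iW_i$ has $\nu(Y_k)\ge k$.

Define $g\in\mathrm{span}\{e_1,\dots,e_k\}$ by $g^\top W_i=\mathrm{sign}(c_i)\|W_i\|$ for all $i$, so that $g^\top Y_k\ge k$. If $\uu\|g\|\le1$, then $f=\uu g$ and $j=k$ satisfy \eqref{eq:f}. Otherwise $f=g/\|g\|$ satisfies the first condition and has an entry with $|f_i|\ge1/\sqrt k$. Since $f^\top(Y_i-Y_{i-1})=\eta_if_i$, we have $|f^\top Y_j|\ge1/(2\sqrt k)\ge k\uu$ for $j=i$ or $j=i-1$.
\end{proof}

The parameters in this proof are the minimal residual parameters for the matrix $A_0$ that supplies the answers. Since $\|S_j\|\le\|B\|+a\|Y_j\|+\|G_{S_j}\|$, no one-product scheme satisfies a bound of the form \eqref{eq:gapS} for both signs with constants independent of $k$ and $\uu$. This concerns worst-case errors in the stated model. It does not show that our admissible sets are the largest possible.

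\section{Applications}\label{sec6}

\subsection{Global and block Lanczos-type solvers}

The smoothed variants of Gl-CGS2, Gl-BiCGSTAB, Bl-BiCGSTABpQ, and Bl-BiCGGRrQ in \cite[section~5]{AIM} pass a direction to CIRS and receive a primary approximation and residual. Damped CIRS can be substituted in each of them without changing the number of multiplications by $A$. Theorems~\ref{thm:gap} and \ref{thm:local} then apply however inaccurately the directions are computed, and the usual stopping test certifies the true residual.

\begin{corollary}\label{cor:bs}
Under the assumptions of Theorem~\ref{thm:gap}, let $B\ne O$ and $\|S_k\|\le\eps\|B\|$. Then $\|B-AY_k\|\le11\eps a\|Y_k\|$. For $s=1$, we have $(A+\Delta A)Y_k=B$ with $\|\Delta A\|\le11\eps a$.
\end{corollary}
\begin{proof}
Let $r:=\|B-AY_k\|$. By \eqref{eq:gapS} and $\|B\|\le a\|Y_k\|+r$,
\[
r\le9\eps a\|Y_k\|+(1+3\uu)\eps(a\|Y_k\|+r).
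\]
This gives the first claim and shows that $Y_k\ne O$. For $s=1$, take $\Delta A=(B-AY_k)Y_k^\top/\|Y_k\|^2$.
\end{proof}

By Proposition~\ref{prop:sharp}, the corresponding statement for CIRS is false. For $s>1$, Algorithm~\ref{alg} may also be run on each column with its own $\theta$ and $\eta$. The $s$ products still form one multiplication of $A$ by an $n\times s$ matrix. Both theorems and the backward error bound then hold for each column separately, whatever the scaling of the right-hand sides.

\subsection{Methods that contract the residual}

If each direction contracts the residual by a sufficient margin, the two theorems also prove convergence in floating point arithmetic.

\begin{corollary}\label{cor:conv}
Let $X_*:=A^{-1}B$ and $\kappa:=a\|A^{-1}\|_2$. Run damped CIRS with $\eta_j=1$ for $j\ge1$. Suppose that the computed directions satisfy $\|S_j-AP_j\|\le q\|S_j\|$ for all $j$, where $0\le q\le1-60\eps\kappa$. Then, for $k\le1/\uu$,
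\[
\|B-AY_k\|\le1.2\left(\frac{1+q}{2}\right)^k\|B\|+11\eps a\|X_*\|.
\]
\end{corollary}
\begin{proof}
We have $V_{j+1}=P_j$ and $a\|P_j\|\le2\kappa\|S_j\|$. From $Y_j=X_*-A^{-1}(S_j+G_{S_j})$, \eqref{eq:gapS}, and $9\eps\kappa\le0.15$, we obtain
\begin{align}
a\|Y_j\|\le1.2(a\|X_*\|+\kappa\|S_j\|). \label{eq:Yb}
\end{align}
Thus \eqref{eq:FS} gives
\[
\|S_{j+1}\|\le(q+28\eps\kappa+5\uu+4.8\uu^2\kappa)\|S_j\|+4.8\uu^2a\|X_*\|.
\]
The factor in parentheses is at most $q+30\eps\kappa\le(1+q)/2$. Since $1-q\ge600\uu$, summation gives $\|S_k\|\le[(1+q)/2]^k\|B\|+0.016\uu a\|X_*\|$. Finally, \eqref{eq:gapS} and \eqref{eq:Yb} give $\|B-AY_k\|\le1.2\|S_k\|+10.8\eps a\|X_*\|$.
\end{proof}

The limiting accuracy contains neither the number of steps nor a factor $1/(1-q)$.

\subsection{Sylvester equation}

The analysis in section~\ref{sec4} uses $A$ only through linearity and \eqref{eq:M2}. Let $C\in\F^{s\times s}$ and $\mathcal A(W):=AW-WC$. Applying the inner product bound to both products and \eqref{eq:M1} to their difference shows that $\mathcal A$ satisfies \eqref{eq:M2} with $a$ replaced by $\|\,|A|\,\|_2+\|\,|C|\,\|_2$ and $m$ by $\max\{m,s\}+2$. If the resulting $\eps$ is at most $10^{-3}$, Theorems~\ref{thm:gap} and \ref{thm:local} therefore hold for $AX-XC=B$. For the damped scheme, this also removes the factor $k$ and the maxima that appear in \cite[section~6]{AIM}.

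\section{Concluding remarks}\label{sec7}

In CIRS, the residual gap can be as large as the rounding error at the largest past approximation multiplied by the number of steps. With damping and admissible smoothing parameters, the gap is bounded in terms of the current iterate for up to $1/\uu$ steps. This needs no additional multiplication by $A$, and the first-order local error bounds keep their order of magnitude.

The results are theoretical, and we have not carried out numerical experiments. As in \cite{AIM,AIM2}, the analysis does not prove that a Lanczos-type solver converges in finite precision; convergence is established only under the contraction hypothesis of Corollary~\ref{cor:conv}. The constants have not been optimized, and the practical effect of damping on iteration counts remains to be measured.

\end{document}
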